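# A Short Proof of the Risk Bounds for Wavelet Thresholding in Hidden Markov Models with Additive Noise.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clémençon (2003) bounded the $L^{p'}$-risk, over Besov balls, of thresholded wavelet-vaguelette estimators of the stationary and transition densities of a Markov chain observed with noise. We give a short, complete proof of these bounds. It needs no exponential inequality for dependent variables, no coupling and no localization of vaguelettes. It also gives a threshold that does not depend on the chain, and the exact logarithmic factor in the critical case.

## 1 Introduction.

Let $X=(X_i)$ be a real stationary Markov chain with stationary density $f$ and transition density $\pi$. We observe
$$Y_i=X_i+\varepsilon_i,\qquad 1\le i\le n,$$
where the errors are i.i.d. and independent of $X$. Their density $k$ is known, and its Fourier transform decays like $|w|^{-\alpha}$.

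Using the wavelet-vaguelette decomposition (WVD) of Donoho (1995), Clémençon (2003) estimated $f$ and $F(x,y)=f(x)\pi(x,y)$ by hard thresholding, and $\pi$ by a quotient. The main results of that paper, its Theorems 13 and 15, bound the $L^{p'}$-risks of these estimators for all $1\le p'<\infty$. They are the results proved here.

### 1.1 Earlier work.

The original argument splits the chain $(X,Y)$ to create an atom. It then applies the Rosenthal and Bernstein type inequalities of Clémençon (2001), whose terms are estimated through hitting times and the spatial decay of vaguelettes. For the risk computation it refers to Donoho, Johnstone, Kerkyacharian & Picard (1996).

Comte, Dedecker & Taupin (2008) and Lacour (2008a, 2008b) studied penalized estimators under $L^2$-loss. They noted that square integrability of $k$ forces $\alpha>1/2$, and that dependence contributes only a term of lower order. Lacour separates the noise from the chain by conditioning on $X$, and treats odd and even indices separately. We borrow these ideas. For this type of noise, their adaptive bounds go on to use coupling and concentration inequalities for empirical processes.

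### 1.2 The method.

Given $X$, the error of an empirical coefficient is a sum of independent terms (two such sums for $F$), plus a centered average of the wavelet itself along the chain. Since $\alpha>1/2$, even the sup-norm of the wavelet places this average below the threshold *by a power of $n$*. Markov's inequality therefore disposes of it.

With high probability, all coefficient errors are then below half the threshold, and the problem becomes deterministic, as in Donoho, Johnstone, Kerkyacharian & Picard (1995). One inequality on geometric series settles the dense, sparse and critical cases. Its pointwise use in the critical case is a device from harmonic analysis: see Hedberg (1972), and Oru's lemma in Brezis & Mironescu (2001).

Beyond standard facts on wavelets and Fourier transforms, the proof quotes two textbook results: the geometric ergodic theorem and Burkholder's inequality.

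### 1.3 Contents.

Section 2 gives the model, the estimators and the theorems, which are proved in Section 3. Section 4 is not used in the proofs. It settles two problems in the original formulation, concerning the edge vaguelettes and the critical logarithm.

## 2 Estimation of the stationary and transition densities from noisy observations.

Throughout, $d\in\{1,2\}$ and $I=[0,1]^d$. For $d=1$ put $g=f$ and $\mathbf X_i=X_i$. For $d=2$ put $g=F$ and $\mathbf X_i=(X_{i-1},X_i)$. Thus $g$ is the density of $\mathbf X_i$. Define $\mathbf Y_i$ and $\boldsymbol\varepsilon_i$ likewise. We write $\|\cdot\|_t$ for the norm of $L^t(I)$, and $\|Z\|_{(m)}=(E|Z|^m)^{1/m}$.

### 2.1 Statistical model.

**The chain.** The chain has kernel $\Pi(x,dy)=\pi(x,y)dy$ and invariant law $\mu(dx)=f(x)dx$. It is stationary, irreducible, aperiodic and geometrically regular. The last condition means that the return time $T_S$ to some small set $S$ with $\mu(S)>0$ satisfies $\sup_{x\in S}E_x\zeta^{T_S}<\infty$ for some $\zeta>1$.

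Under these assumptions the geometric ergodic theorem gives $\rho\in(0,1)$ and a $\mu$-integrable function $W$ such that
$$\sup_{|h|\le1}|\Pi^lh(x)-\mu(h)|\le W(x)\rho^l,\qquad l\ge1.\tag{1}$$
See Chapter 15 of Meyn & Tweedie (1996), or Theorem 1, (vii)$\Rightarrow$(xi), of Gallegos-Herrada, Ledvinka & Rosenthal (2023).

**The noise.** The density $k$ is bounded and, for some $c>0$,
$$|\hat k(w)|\ge c(1+|w|)^{-\alpha},\qquad w\in\mathbb R.\tag{2}$$
Conditions (4) and (5) of Clémençon (2003) imply (2): the first gives it for large $|w|$, and the second excludes zeros of $\hat k$. A bounded density is in $L^2$, so $\hat k\in L^2$, and (2) forces
$$\alpha>1/2.\tag{3}$$
We set $a=d(\alpha+1/2)$.

**Smoothness constraints.** Fix an integer $r$ and a number $s\ge0$, and let
$$\mathcal C_d=\{(\sigma,p,q):\ s<\sigma-d/p,\ \ \sigma\le r,\ \ 1\le p,q\le\infty\}.$$
We write $g\in\mathcal F^{(d)}_{\sigma pq}(R)$ when the restriction of $g$ to $I$ has norm at most $R$ in the Besov space $B_{\sigma pq}(I)$. No smoothness is assumed outside $I$.

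### 2.2 The WVD of the convolution operator.

At each level $j\ge J\ge 0$ we have $O(2^{jd})$ scaling functions $\phi_\lambda$, $\lambda\in\Lambda_j$, and wavelets $\psi_\gamma$, $\gamma\in\Gamma_j$. The coefficients of $g$ are $\alpha_\lambda=\int g\phi^\circ_\lambda$ and $\beta_\gamma=\int g\psi^\circ_\gamma$. We call $\phi^\circ_\lambda,\psi^\circ_\gamma$ the *analysing functions*. For an orthonormal basis they are $\phi_\lambda,\psi_\gamma$ themselves. Only three properties are used.

**(W1)** For $1\le t\le\infty$, $\ \|\sum_{\gamma\in\Gamma_j}c_\gamma\psi_\gamma\|_t\le C2^{jd(1/2-1/t)}\|(c_\gamma)\|_{\ell^t}$. The same holds for the $\phi_\lambda$.

**(W2)** If $g\in\mathcal F^{(d)}_{\sigma pq}(R)$ with $(\sigma,p,q)\in\mathcal C_d$, then for every $j_1\ge J$
$$g=\sum_{\lambda\in\Lambda_{j_1}}\alpha_\lambda\phi_\lambda+\sum_{j\ge j_1}\sum_{\gamma\in\Gamma_j}\beta_\gamma\psi_\gamma\quad\text{on }I,$$
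and the sequence $R_j=2^{j(\sigma+d/2-d/p)}\|(\beta_\gamma)_{\gamma\in\Gamma_j}\|_{\ell^p}$ has $\ell^q$-norm at most $CR$.

**(W3)** Each analysing function of level $j$ is a tensor product of $d$ functions $2^{j/2}u(2^jx-l)$. Here $u$ ranges over a fixed finite set of real, continuous, compactly supported functions with $(1+|w|)^\alpha\hat u(w)\in L^1(\mathbb R)\cap L^2(\mathbb R)$.

These are the premises of Clémençon (2003), who uses the basis of Cohen, Daubechies & Vial (1993). There, (W1) follows from the bounded overlap of supports, and (W2) is the definition of the Besov ball. Property (W3) says that the integral (4) below converges absolutely and defines a function in $L^2$. That paper takes this for granted, although it requires a correction for edge functions. Section 4.1 supplies the correction and leaves all interior functions unchanged.

For an analysing function $h$, with $k_d=k^{\otimes d}$, define
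$$\xi_h(y)=\frac1{(2\pi)^d}\int e^{iy\cdot w}\,\frac{\hat h(w)}{\hat k_d(-w)}\,dw.\tag{4}$$

**Lemma 1** *There is a constant $D$, depending only on $k$ and the wavelet system, such that for every $h$ of level $j$ and every $x\in\mathbb R^d$,*
$$E\,\xi_h(x+\boldsymbol\varepsilon_i)=h(x),\qquad|\xi_h(x)|\le D2^{ja},\qquad E\,\xi_h(x+\boldsymbol\varepsilon_i)^2\le D^22^{2j\alpha d}.$$

**Proof.** Since $Ee^{i\boldsymbol\varepsilon_i\cdot w}=\hat k_d(-w)$, the identity follows from Fubini's theorem and Fourier inversion. The bounds factorize, so let $d=1$. By (2), the integrand in (4) has modulus at most
$$c^{-1}2^{j(\alpha-1/2)}(1+|2^{-j}w|)^\alpha\,|\hat u(2^{-j}w)|.$$
Integration gives the first bound. Plancherel's formula gives $\int\xi_h^2\le C2^{2j\alpha}$, and $E\,\xi_h(x+\varepsilon_i)^2\le(\sup k)\int\xi_h^2$. ∎

### 2.3 The estimators.

Let $b=1/(2(1+r+2\alpha))$. Choose integers $j_1,j_0$ with
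$$\tfrac12n^b\le2^{j_1}\le n^{1/(2r+2a)},\qquad 2^{j_0}\le(n/\log n)^{1/(2a+ds)}<2^{j_0+1}.\tag{5}$$
This includes the choices made in both Theorems 13 and 15 of Clémençon (2003). Put
$$v_j=2^{j\alpha d}/\sqrt n,\qquad t_j=\mathcal K\sqrt j\,v_j.$$

Estimate each coefficient $\int gh$ by $n^{-1}\sum_{i=d}^n\xi_h(\mathbf Y_i)$, which defines $\hat\alpha_\lambda$ and $\hat\beta_\gamma$. For $\gamma\in\Gamma_j$, set $\tilde\beta_\gamma=\hat\beta_\gamma1_{\{|\hat\beta_\gamma|>t_j\}}$ if $j\le j_0$, and $\tilde\beta_\gamma=0$ otherwise. The estimator of $g$ is
$$\hat g_n=\sum_{\lambda\in\Lambda_{j_1}}\hat\alpha_\lambda\phi_\lambda+\sum_{j\ge j_1}\sum_{\gamma\in\Gamma_j}\tilde\beta_\gamma\psi_\gamma.$$
We denote it by $\hat f_n$ for $d=1$ and by $\hat F_n$ for $d=2$. When $f\ge\chi>0$ on $[0,1]$, we set
$$\hat\pi_n(x,y)=\frac{\hat F_n(x,y)}{\hat f_n(x)}\,1_{\{\hat f_n(x)\ge\chi/2\}}.$$

### 2.4 Upper bounds.

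Fix $1\le p'<\infty$, and let
$$\sigma_d=\sigma-d\Big(\frac1p-\frac1{p'}\Big)_+,\qquad \nu_d=\frac12\min\Big(\frac{\sigma}{\sigma+a},\ \frac{\sigma_d}{\sigma+a-d/p}\Big).$$
The *critical case* is $p/p'=a/(\sigma+a)$. In that case the two fractions in $\nu_d$ agree. Set
$$\delta_d=\frac1{p'}\Big(1-\frac pq\Big)_+\ \text{ in the critical case},\qquad\delta_d=0\ \text{ otherwise}.$$
In both theorems the assumptions of 2.1 and 2.2 are in force, and in each dimension $\mathcal K$ is any constant with
$$\mathcal K\ge\mathcal K_0=20D\sqrt{p'(1+r+2\alpha)}.$$

**Theorem 2** *Let $d\in\{1,2\}$, $(\sigma,p,q)\in\mathcal C_d$ and $g\in\mathcal F^{(d)}_{\sigma pq}(R)$. Then*
$$\big(E\|\hat g_n-g\|_{p'}^{p'}\big)^{1/p'}\le C(\log n)^{\delta_d}\Big(\frac{\log n}n\Big)^{\nu_d}.$$

**Theorem 3** *Let $(\sigma,p,q)\in\mathcal C_2$, $f\in\mathcal F^{(1)}_{\sigma pq}(R)$, $F\in\mathcal F^{(2)}_{\sigma pq}(R)$, and $f\ge\chi>0$ on $[0,1]$. Then*
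$$\big(E\|\hat\pi_n-\pi\|_{p'}^{p'}\big)^{1/p'}\le C(\log n)^{\delta_2}\Big(\frac{\log n}n\Big)^{\nu_2}.$$

The constants $C$ depend on the fixed parameters, including $\mathcal K$. They depend on the chain only through $R$, $\rho$, $\mu(W)$ and $\chi$. The constant $\mathcal K_0$ does not depend on the chain, and the Feller property is not needed.

**Remark 4** Theorem 2 with $d=1$ gives Theorem 13 of Clémençon (2003), with the threshold of its Algorithm 8 (the statement of Theorem 13 omits the factor $n^{-1/2}$). Theorem 3 gives Theorem 15. The exponents compare as follows.

* That paper prints $\sigma_d=\sigma-d(1/p+1/p')$. The resulting minimum is at most our $\nu_d$, and is strictly smaller in the critical case. So our bounds imply the printed ones.
* The intended sign is evidently a minus. The exponent is then our $\nu_d$, and our bounds are at least as strong except in the critical case with $q>p$.
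* That paper attaches its extra factor $(\log n)^{(1/2-p/(qp'))_+}$ to the case $2\sigma p=d(p'-p)$, which is critical only for $\alpha=0$. If the factor is moved to the true critical case, ours is no larger for $p'\ge2$. For every $p'$, Proposition 9 shows that a positive $\delta_d$ cannot be lowered, so any reading of the statements that asks for a smaller exponent there is false.

## 3 Proofs of Theorems 2 and 3.

Put $\tau=\sqrt{\log n/n}$. The estimators are bounded for each fixed $n$, so we may take $n$ large. By (3) and (5), the levels $j_1\le j\le j_0$ then satisfy
$$2^{jd}\le\sqrt n,\qquad b\log n\le j\le\log n.\tag{6}$$

**Approximation by wavelet shrinkage.** For $\kappa_1,\kappa_2>0$ and $A,B\ge0$,
$$\sum_{j\in\mathbb Z}\min(A2^{j\kappa_1},B2^{-j\kappa_2})\le C_{\kappa_1,\kappa_2}\,A^{\frac{\kappa_2}{\kappa_1+\kappa_2}}B^{\frac{\kappa_1}{\kappa_1+\kappa_2}}.\tag{7}$$
To see this, sum a geometric series on each side of the point where the two terms are equal.

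**Lemma 5** *Let $g$ be as in Theorem 2. Suppose that $|c_\gamma|\le|\beta_\gamma|$ at all levels $j\ge j_1$, and that $|c_\gamma|\le2\mathcal K\tau2^{j\alpha d}$ at levels $j_1\le j\le j_0$. Then $e_j=\sum_{\gamma\in\Gamma_j}c_\gamma\psi_\gamma$ satisfies*
$$\Big\|\sum_{j\ge j_1}e_j\Big\|_{p'}\le C(\log n)^{\delta_d}\tau^{2\nu_d}.$$

**Proof.** By (W1) and (W2),
$$\|e_j\|_p\le CR_j2^{-j\sigma},\qquad\|e_j\|_{p'}\le C2^{-j\sigma_d},\qquad\|e_j\|_\infty\le C\tau2^{ja}\quad(\text{the last for }j\le j_0).\tag{8}$$
The middle bound uses $\|\cdot\|_{\ell^{p'}}\le\|\cdot\|_{\ell^p}$ if $p'\ge p$, and $\|\cdot\|_{p'}\le\|\cdot\|_p$ otherwise.

Since $ds/2\le\sigma-d/p$, (5) gives $2^{-j_0}\le2\tau^{1/(\sigma+a-d/p)}$. The levels $j>j_0$ therefore contribute at most $C2^{-j_0\sigma_d}\le C\tau^{2\nu_d}$.

From now on $j_1\le j\le j_0$. Put $\theta=\min(1,p/p')$ and $\kappa=\theta(\sigma+a)-a$. Then
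$$\|e_j\|_{p'}\le\|e_j\|_\infty^{1-\theta}\|e_j\|_p^\theta\le C\tau^{1-\theta}2^{-j\kappa}.$$

*If $\kappa>0$*, then (7) and (8) give
$$\sum_j\|e_j\|_{p'}\le C\sum_j\min(\tau2^{ja},\tau^{1-\theta}2^{-j\kappa})\le C\tau^{\sigma/(\sigma+a)}\le C\tau^{2\nu_d}.$$

*If $\kappa<0$*, then $\theta=p/p'<1$ and $\sigma_d-\kappa=(1-\theta)(\sigma+a-d/p)$. Hence
$$\sum_j\|e_j\|_{p'}\le C\sum_j\min(\tau^{1-\theta}2^{-j\kappa},2^{-j\sigma_d})\le C\tau^{\sigma_d/(\sigma+a-d/p)}\le C\tau^{2\nu_d}.$$

*If $\kappa=0$*, we are in the critical case, and $1-\theta=2\nu_d$. Let $G(x)=\max_j2^{j\sigma}|e_j(x)|$. Applying (7) at each point,
$$\sum_j|e_j(x)|\le C\sum_j\min(\tau2^{ja},G(x)2^{-j\sigma})\le C\tau^{1-\theta}G(x)^\theta.$$
It remains to note that, by (8), (W2) and Hölder's inequality,
$$\|G^\theta\|_{p'}^{p'}=\int_IG^p\le C\sum_{j=j_1}^{j_0}R_j^p\le C(\log n)^{(1-p/q)_+}.\qquad∎$$

**Moments and probability bounds.** The chain enters only through the next lemma, whose proof is a standard martingale decomposition in the manner of Gordin (1969). We use the inequality of Burkholder (1973), combined with Minkowski's: for martingale differences $M_i$ and $m\ge2$,
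$$\Big\|\sum_iM_i\Big\|_{(m)}\le C_m\Big(\sum_i\|M_i\|_{(m)}^2\Big)^{1/2}.$$

**Lemma 6** *For $h$ bounded and measurable, and $m\ge2$,*
$$\Big\|\sum_{i=d}^n\big(h(\mathbf X_i)-Eh(\mathbf X_i)\big)\Big\|_{(m)}\le C_m\sqrt n\,\sup|h|.$$

**Proof.** Assume $|h|\le1$, and extend $X$ to a stationary chain indexed by $\mathbb Z$. Let
$$H_{i,l}=E\big(h(\mathbf X_i)\mid X_t,\ t\le i-l\big)-Eh(\mathbf X_i),\qquad l\ge0.$$
For $l\ge d$ we have $H_{i,l}=\Pi^{l-d+1}\bar h(X_{i-l})-\mu(\bar h)$, where $\bar h(x)=E(h(\mathbf X_i)\mid X_{i-d+1}=x)$. So $E|H_{i,l}|\le C\rho^l$ by (1). As $|H_{i,l}|\le2$, it follows that $\|H_{i,l}\|_{(m)}\le C\rho^{l/m}$ for all $l\ge0$.

Hence $H_{i,0}=\sum_{l\ge0}(H_{i,l}-H_{i,l+1})$ in $L^m$. For fixed $l$, the terms $H_{i,l}-H_{i,l+1}$ are martingale differences in $i$. Burkholder's inequality gives $\|\sum_iH_{i,0}\|_{(m)}\le C_m\sqrt n\sum_l\rho^{l/m}$. ∎

**Lemma 7** *Let $h$ be an analysing function of level $j\in[j_1,j_0]$, and let $\Delta_h=n^{-1}\sum_{i=d}^n\xi_h(\mathbf Y_i)-\int gh$. For fixed $m\ge1$ and $A>0$, uniformly in $h$,*
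$$\|\Delta_h\|_{(m)}\le C_mv_j,\qquad P\big(|\Delta_h|>4Dv_j\sqrt{A\log n}\big)\le C_An^{-A}.$$

**Proof.** Write $\Delta_h/v_j=U+V$, where
$$U=\sum_{i=d}^nZ_i,\qquad Z_i=\frac{\xi_h(\mathbf Y_i)-h(\mathbf X_i)}{nv_j},\qquad V=\frac1{nv_j}\Big(\sum_{i=d}^nh(\mathbf X_i)-n\int gh\Big).$$

*The chain term.* We have $\sup|h|\le C2^{jd/2}$. For $d=2$, the one extra centering term in $V$ is at most $\sup|h|$. Lemma 6, (3) and (5) thus give, for every $m$,
$$\|V\|_{(m)}\le C_m2^{-jd(\alpha-1/2)}\le C_mn^{-b(\alpha-1/2)}.$$
Since $\alpha>1/2$, Markov's inequality with $m$ large yields $P(|V|>1)\le C_An^{-A}$.

*The noise term.* By Lemma 1 and (6),
$$E(Z_i\mid X)=0,\qquad E(Z_i^2\mid X)\le D^2/n,\qquad|Z_i|\le2Dn^{-1/4}.$$
Given $X$, the $Z_i$ with $i$ even are independent, and so are those with $i$ odd. Apply the Cauchy–Schwarz inequality to these two groups, and use $e^x\le1+x+x^2$ for $|x|\le1$. For $|z|\le n^{1/4}/(4D)$ we get
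$$E(e^{zU}\mid X)\le\prod_iE(e^{2zZ_i}\mid X)^{1/2}\le e^{2D^2z^2}.$$
Taking $z=\pm1$ bounds all moments of $U$. Taking $z=\pm x/(4D^2)$ with $x=3D\sqrt{A\log n}$ gives
$$P(|U|>x)\le2e^{-x^2/(8D^2)}\le2n^{-A}.$$
Since $x+1\le4D\sqrt{A\log n}$ for large $n$, both claims follow. ∎

**Proof of Theorem 2.** Write $\hat g_n-g=L+N$, with
$$L=\sum_{\lambda\in\Lambda_{j_1}}(\hat\alpha_\lambda-\alpha_\lambda)\phi_\lambda,\qquad N=\sum_{j\ge j_1}\sum_{\gamma\in\Gamma_j}(\tilde\beta_\gamma-\beta_\gamma)\psi_\gamma.$$
By (W1), Lemma 7, (5) and $\sigma\le r$,
$$\big(E\|L\|_{p'}^{p'}\big)^{1/p'}\le C2^{j_1a}/\sqrt n\le Cn^{-r/(2r+2a)}\le Cn^{-\nu_d}.$$

Let $\Omega$ be the event that $|\hat\beta_\gamma-\beta_\gamma|\le t_j/2$ for all $\gamma\in\Gamma_j$ and $j_1\le j\le j_0$. By (6) and the choice of $\mathcal K_0$, we have $t_j/2\ge4Dv_j\sqrt{3p'\log n}$. There are $O(n)$ coefficients, so Lemma 7 gives
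$$P(\Omega^c)\le Cn^{1-3p'}\le Cn^{-2p'}.$$

On $\Omega$, a coefficient that is kept has error at most $t_j/2<|\beta_\gamma|$. One that is discarded at a level $j\le j_0$ has error $|\beta_\gamma|\le3t_j/2$. Since $t_j\le\mathcal K\tau2^{j\alpha d}$, Lemma 5 applies to $c_\gamma=\tilde\beta_\gamma-\beta_\gamma$. Thus
$$\|N\|_{p'}\le C(\log n)^{\delta_d}\tau^{2\nu_d}\quad\text{on }\Omega.$$

For every outcome, Lemma 1 gives $|\tilde\beta_\gamma-\beta_\gamma|\le2D2^{ja}$. Using (W1) up to level $j_0$ and (8) above it, we get $\|N\|_{p'}\le C2^{j_0(a+d/2)}+C\le Cn$. So $\Omega^c$ contributes at most $Cn\,P(\Omega^c)^{1/p'}\le C/n$ to the risk. As $\nu_d<1/2$, the theorem follows. ∎

**Proof of Theorem 3.** On $[0,1]^2$,
$$|\hat\pi_n-\pi|\le\frac2\chi\big(|\hat F_n-F|+\pi\,|\hat f_n-f|\big).$$
Where $\hat f_n\ge\chi/2$, this follows from
$$\hat f_n(\hat\pi_n-\pi)=\hat F_n-F+\pi(f-\hat f_n).\tag{9}$$
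Elsewhere it holds because $\hat\pi_n=0$ and $|\hat f_n-f|>\chi/2$.

Since $\sigma>2/p$, the Besov embedding gives $\|\pi\|_\infty\le\|F\|_\infty/\chi\le CR/\chi$. As $\mathcal C_2\subset\mathcal C_1$, Theorem 2 applies to both $\hat F_n$ and $\hat f_n$. Finally, $\alpha+1/2>1\ge1/p$, so both fractions defining $\nu_d$ decrease strictly with $d$. Thus $\nu_1>\nu_2$, and the bound for $\hat f_n$ is negligible beside that for $\hat F_n$. ∎

## 4 Two complements.

### 4.1 Edge functions.

The scaling functions of Cohen, Daubechies & Vial reproduce constants on $[0,1]$, so some of them jump when extended by zero. But $x\mapsto E\,\xi(x+\varepsilon_1)$ is continuous for every $\xi\in L^2$. Such a function therefore has no vaguelette, and the original estimator needs a convention at the edges, whatever proof is used.

We provide one with the reflection of Hestenes (1941), in the two-sided form used by Lions & Magenes (1972). Mynbaev & Martins-Filho (2018) likewise correct boundary effects by estimating an extension of the density.

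**Proposition 8** *Take Daubechies wavelets of class $C^M$, with $M$ an integer larger than $\max(r,\alpha+1/2)$. Let $\phi_\lambda,\psi_\gamma$ be the restrictions to $I$ of the tensor products whose supports meet $I$. For $J$ large, there are analysing functions supported in $I$ for which (W1)–(W3) hold. Each tensor product supported in $I$ is its own analysing function.*

**Proof.** Solve the Vandermonde system
$$\sum_{i=1}^{2M+2}c_i(-i)^m=1,\qquad-M-1\le m\le M.$$
Let $\eta=1/(2M+2)$. Extend a function $g$ on $[0,1]$ by
$$\mathcal Eg(-x)=\sum_ic_ig(ix),\qquad\mathcal Eg(1+x)=\sum_ic_ig(1-ix),\qquad0<x<\eta.$$
Then multiply by a smooth cutoff supported in $(-\eta,1+\eta)$ and equal to $1$ on $[-\eta/2,1+\eta/2]$. For $d=2$, do this in each variable.

The equations with $m\ge0$ match derivatives at the endpoints. So $\mathcal E$ is a bounded extension operator for $L^p$ and for the Sobolev space $W^{M,p}$. It is then bounded for $B_{\sigma pq}=(L^p,W^{M,p})_{\sigma/M,q}$ (see Johnen & Scherer (1977) for this identity). By the wavelet characterization of $B_{\sigma pq}(\mathbb R^d)$ for $0<\sigma<M$ (Meyer (1990)), the coefficients of $\mathcal Eg$ satisfy (W2). Bounded overlap gives (W1).

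It remains to write these coefficients as integrals against $g$. For $J$ large, a one-dimensional factor $u$ that is not supported in $[0,1]$ is supported within $\eta/2$ of an endpoint, say $0$. Then $\int u\,\mathcal Eg=\int_0^1u^\circ g$, where
$$u^\circ(y)=1_{\{y\ge0\}}\Big(u(y)+\sum_i\frac{c_i}i\,u(-y/i)\Big).$$
For $0\le m\le M$, the right derivative of order $m$ at $0$ is $u^{(m)}(0)\big(1-\sum_ic_i(-i)^{-m-1}\big)=0$. So $u^\circ\in C^M(\mathbb R)$, with support in $[0,1/2]$.

The map $u\mapsto u^\circ$ commutes with dilations, so only finitely many shapes occur. Each shape $u$ has $(1+|w|)^M\hat u\in L^2$. Since $M>\alpha+1/2$, the Cauchy–Schwarz inequality gives (W3). ∎

### 4.2 The critical logarithm.

**Proposition 9** *Use the system of Proposition 8. Let $(\sigma,p,q)\in\mathcal C_d$ be critical with $q>p$, and let $\delta<\delta_d$. There is a chain satisfying the assumptions, for some $R$, such that the risk of $\hat f_n$ (if $d=1$) or of $\hat\pi_n$ (if $d=2$) is not $O((\log n)^\delta\tau^{2\nu_d})$.*

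**Proof.** Fix a small $\eta>0$, disjoint dyadic cubes $Q_m$ in the interior of $I$, and a sequence $n_m$ that increases sufficiently fast. For $n=n_m$, consider the levels with
$$n^\eta\le\tau2^{j(\sigma+a)}\le n^{2\eta}.$$
Their number is of order $\log n$. They lie in $[j_1,j_0]$, because $ds/2<\sigma\le r$ and $\eta$ is small. At each of them, choose
$$N_j=\big\lfloor w_m\,2^{jd}(\tau2^{j(\sigma+a)})^{-p}\big\rfloor,\qquad w_m=m^{-2p}(\log n)^{-p/q},$$
wavelets of type $\psi^{\otimes d}$. For small $\eta$ we have $N_j\ge1$. Also $\sum_jN_j2^{-jd}\le Cn^{-\eta p}\log n$, so all these wavelets can be given disjoint supports in $Q_m$. Give each the coefficient $t_j/2\asymp\tau2^{j\alpha d}$, and let $g$ be $1_I$ plus the sum of these terms over all $m$.

The $m$-th block has Besov norm $O(m^{-2})$. Its supremum is $O(\max_j\tau2^{ja})$, which tends to $0$ for small $\eta$. So we may assume that $g$ is continuous on $I$ and lies between $1/2$ and $3/2$. For $d=1$, take $X$ i.i.d. with density $g$. For $d=2$, the marginals of $g$ are uniform, and we take $\pi=g$ on the state space $[0,1]$, so that $f=\chi=1$. Both chains satisfy Doeblin's condition, hence are geometrically regular.

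Let $n=n_m$, and let $\psi_\gamma$ belong to the $m$-th block. Either $\tilde\beta_\gamma=0$ or $|\tilde\beta_\gamma|>t_j$. So, whatever the data,
$$|\langle\hat g_n-g,\psi_\gamma\rangle|=|\tilde\beta_\gamma-t_j/2|\ge t_j/2.$$
Hölder's inequality on each of the disjoint supports, together with $ap'=(\sigma+a)p$, gives
$$\|\hat g_n-g\|_{p'}^{p'}\ge c\sum_jN_j2^{-jd}(\tau2^{ja})^{p'}\ge c\,w_m\tau^{p'-p}\log n.$$
That is, $\|\hat g_n-g\|_{p'}\ge cm^{-2}(\log n)^{\delta_d}\tau^{2\nu_d}$. We may require $m^{-2}(\log n_m)^{\delta_d-\delta}\to\infty$, which settles $d=1$.

For $d=2$, all wavelet coefficients of $f=1$ vanish. By Lemma 7, with probability tending to $1$, the estimator $\hat f_n$ discards all of them and satisfies
$$\|\hat f_n-1\|_\infty\le C\sqrt{\log n}\;n^{-r/(2r+2\alpha+1)}.$$
This is smaller than $\tau^{2\nu_2}$ by a power of $n$. Identity (9) then transfers the lower bound from $\hat F_n$ to $\hat\pi_n$. ∎
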